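\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hth}{\hat\theta}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\pf}{\noindent{\sc Proof.} }
\newcommand{\qd}{\hfill$\diamond$\medskip}

\title{Mixtures of Markov Chains with Rational Predictive Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov exchangeable predictive rule defines a prior on the transition matrix only implicitly, and the prior has so far been identified one rule at a time. We identify it for every rule, on a finite strongly connected graph, whose predictive probabilities are positive rational functions of the transition counts. The process is always recurrent. The support of the prior is a smooth model with rational maximum likelihood estimator, and the prior is the Jeffreys measure of this model times an explicit elementary function. The Coppersmith--Diaconis formula for edge reinforced random walks is a special case. We then determine which linear constraints on the transition matrix can be expressed by a rational rule: exactly those generated by nested P\'olya urns. In particular, on three or more states no such rule gives a prior with a density on the doubly stochastic matrices, or on the chains with any given stationary distribution. We also obtain the prior of every Markov exchangeable colored edge reinforced random walk on these graphs.
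\end{abstract}

\section{Introduction}

A Bayesian model for a Markov chain can be specified without writing down a prior. One states how the next transition is predicted from the past ones. If the resulting process is Markov exchangeable and recurrent, the theorem of Diaconis and Freedman \cite{DF} supplies a prior on the transition matrix. Fortini and Petrone \cite{FP} determined which predictive rules are Markov exchangeable, and introduced colored edge reinforced random walks in order to build constraints on the transition matrix into such a rule. Two questions remain. What is the prior that a given rule defines? And which constraints can be expressed by a rule in closed form?

The first question has been answered for particular rules. Independent urns at the states give independent Dirichlet rows, a prior that Zabell \cite{Zabell} characterized by a sufficiency postulate. The edge reinforced random walk gives the ``magic formula'' of Coppersmith and Diaconis \cite{CD}, a density on reversible chains that involves the square root of a spanning tree polynomial; see \cite{KR,MOR}. Rolles \cite{Rolles} characterized this walk among processes with local predictions, and Diaconis and Rolles \cite{DR} developed its statistical use. Bacallado \cite{Bac} extended it to chains of higher order. Bacallado, Sabot and Tarr\`es \cite{BST} computed the prior of the more general $*$-edge reinforced random walk. For colored walks, the prior is found in \cite{FP} when the colors are partitioned. The second question calls for an argument that applies to all rules at once, and these results do not address it.

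In all these schemes the predictive probabilities are ratios of polynomials in the transition counts. We take this as the definition of a rule in closed form, and assume neither linearity nor locality. Our main result is that every Markov exchangeable rule of this kind has a formula of the Coppersmith--Diaconis type:
\[
\mbox{prior}=\mbox{rational function}\times\mbox{powers of linear forms}\times\mbox{Jeffreys measure}.
\]
The first two factors are evaluated at the stationary flow of the chain. They are read off from the rule, together with the support and the normalizing constant. Moreover, the support must have a rational maximum likelihood estimator. This restriction is strong enough to settle the second question completely for linear constraints.

For independent sampling, models with rational maximum likelihood estimator were described by Huh \cite{Huh} and by Duarte, Marigliano and Sturmfels \cite{DMS}, building on Kapranov \cite{Kap}. Those papers do not concern priors. Difference equations for integrals with a given algebraic integrand are studied in \cite{LS}, and Bayesian integrals of this type in \cite{BSST}. We go in the opposite direction: the prior is at first an arbitrary measure, and its regularity has to be proved. The proof combines the Ore--Sato theorem \cite{Sato} with the Laplace approximation of the marginal likelihood (see \cite{CB}), which we use as an inversion formula in the manner of Post and Widder. Stirling's formula and Gaussian integration also appear in the derivations of particular priors in \cite{KR,BST}.

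Section \ref{sec:prelim} fixes the setting and recalls two analytic tools. The main theorem is proved in Section \ref{sec:main}. Section \ref{sec:linear} classifies the linear constraints, and shows that for nonlinear constraints a rational estimator is not sufficient. Section \ref{sec:colored} treats colored edge reinforced random walks. Some proofs are deferred to the Appendix.

\section{Overview and preliminary results}\label{sec:prelim}

\subsection{Rational predictive rules}

Let $G=(S,E)$ be a finite, strongly connected directed graph with $E\neq\emptyset$. Loops and multiple edges are allowed. An edge $e$ goes from $e^-$ to $e^+$. Paths are sequences of consecutive edges and start at a fixed state $x_0$. For a path $\be$, let $T(\be)\in\ZZ^E$ be the vector of its transition counts. We write $1_e$ for the unit vector of the edge $e$.

Let $\bX$ be a random infinite path, and let $p(\be)$ be the probability that it begins with $\be$. Throughout, we assume that $p(\be)>0$ for every finite path. The process is {\em Markov exchangeable} if $p(\be)$ depends only on $T(\be)$. When $G$ has a single state, this is ordinary exchangeability of a sequence with values in $E$. By \cite{DF}, a Markov exchangeable process that returns to $x_0$ infinitely often, almost surely, is a mixture of Markov chains, and the prior is the law of the limiting transition frequencies. Multiple edges are covered by inserting a dummy state in each edge.

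We say that $\bX$ has a {\em rational predictive rule} if, for each edge $e$, there are polynomials $N_e$ and $D_e$ such that, for every path $\be$ ending at $e^-$,
\begin{equation}\label{eq:rule}
D_e(T)\neq0\quad\mbox{and}\quad p(e\mid\be)=\frac{N_e(T)}{D_e(T)},\qquad T=T(\be).
\end{equation}

\subsection{Models and likelihood}

The set of positive transition probabilities is
\[
\cP=\Big\{\theta\in(0,1]^E:\ \sum_{e^-=i}\theta_e=1\mbox{ for all }i\in S\Big\}.
\]
For $z\in\CC^E$, put $\theta^z=\prod_e\theta_e^{z_e}$. Let $V\subseteq\RR^E$ be the space of {\em circulations}, that is, of vectors with equal inflow and outflow at each state. Its orthogonal complement consists of the vectors $(\phi(e^+)-\phi(e^-))_{e\in E}$, with $\phi:S\to\RR$. Set
\[
\Lambda=V\cap\ZZ^E,\qquad K=V\cap(0,\infty)^E,\qquad \cT=K+\ii V .
\]
Then $K$ is a nonempty open cone in $V$. By Euler's theorem, each point of $K\cap\Lambda$ is the count vector of a closed path. Each point of $\Lambda$ is a difference of two such vectors.

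If $\nu$ is the stationary distribution of $\theta\in\cP$, the {\em stationary flow} $\tau(\theta)\in K$ is given by $\tau_e(\theta)=\nu_{e^-}\theta_e$. The relative entropy rate
\[
\KL(\theta,\eta)=\sum_e\tau_e(\theta)\log(\theta_e/\eta_e)
\]
is positive unless $\theta=\eta$. Its Hessian in either argument, on the diagonal, is the Fisher metric $\sum_e\tau_e(\theta)(d\theta_e/\theta_e)^2$. The {\em Jeffreys measure} $J$ of a submanifold of $\cP$ is its Riemannian volume for this metric, without normalization. On a single point, $J$ is the unit mass.

A {\em model} is a nonempty, relatively closed set $M\subseteq\cP$. For $t\in K$ and $c>0$, the set $\{\theta\in\cP:\theta^t\geq c\}$ is compact, so the likelihood $\theta^t$ attains its maximum on $M$. We say that $M$ has a {\em rational maximum likelihood estimator} (MLE) if the maximizer $\hth(t)$ is unique for every $t\in K$ and is a rational function of $t$.

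The following lemma, proved in the Appendix, says that the monomials $\theta^\gamma$, $\gamma\in\Lambda$, determine $\theta$.

\begin{lemma}\label{lem:cycle}
There are $\gamma_e\in\Lambda$, $e\in E$, and a rational map which, for every $\theta\in\cP$, is regular at $(\theta^{\gamma_e})_{e\in E}$ and sends this point to $\theta$. Hence the map $\Psi:\cP\to V^*$ defined by $\Psi(\theta)(z)=\sum_ez_e\log\theta_e$ is an injective immersion.
\end{lemma}

\subsection{Two analytic tools}

The first tool is a special case of Carlson's theorem. Let $F$ be holomorphic near the half-plane $\re s\geq0$ and satisfy there, for some constants $C,N,c$,
\begin{equation}\label{eq:growth}
|F(s)|\leq C(1+|s|)^N\ee^{c\,\re s}.
\end{equation}
If $F$ vanishes at the nonnegative integers, then $F\equiv0$.

\begin{lemma}\label{lem:carlson}
Let $z_0\in\Lambda$, and let $F$ be holomorphic on $U=z_0+\cT$ and vanish on $U\cap\Lambda$. Suppose that $s\mapsto F(T+s\gamma)$ satisfies a bound (\ref{eq:growth}) for each $T\in U\cap\Lambda$ and $\gamma\in K\cap\Lambda$. Then $F\equiv0$.
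\end{lemma}

\pf Fix $T$. By Carlson's theorem, $F(T+s\gamma)=0$ for all $s>0$ and $\gamma\in K\cap\Lambda$. These points are dense in $T+K$, which is open in $V$. The identity theorem concludes the proof. \qd

A {\em gamma product} is a meromorphic function on $V+\ii V$ of the form
\begin{equation}\label{eq:gamma}
\Phi(z)=R(z)\,\ee^{\lambda(z)}\prod_{k}\Gamma\big(\ell_k(z)+a_k\big)^{\varepsilon_k}.
\end{equation}
Here the product is finite, $R$ is a nonzero rational function, $\lambda$ is a complex linear form, the $\ell_k$ are nonzero linear forms with integer values on $\Lambda$, $a_k\in\CC$, and $\varepsilon_k\in\ZZ\setminus\{0\}$.

The second tool is the Ore--Sato theorem (\cite{Sato}; see \cite{CK}, Theorem 7). {\em If $r_\gamma$, $\gamma\in\Lambda$, are nonzero rational functions with $r_{\gamma+\delta}(z)=r_\gamma(z)r_\delta(z+\gamma)$, then there is a gamma product $\Phi$ such that $r_\gamma(z)=\Phi(z+\gamma)/\Phi(z)$ for all $\gamma$.}

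We call (\ref{eq:gamma}) {\em reduced} if:
\begin{itemize}
\item each $\ell_k$ maps $\Lambda$ onto $\ZZ$;
\item each $\ell_k$ is positive somewhere on $K$, and no two of the forms are opposite;
\item $a_k-a_l\notin\ZZ$ whenever $k\neq l$ and $\ell_k=\ell_l$.
\end{itemize}
The product in the Ore--Sato theorem can be taken to be reduced. The first property is obtained from Gauss's multiplication formula. For the second, replace $\Gamma(a-\ell)$ by $\ee^{\ii\pi\ell}/\Gamma(\ell+1-a)$, which has the same ratios. For the third, merge factors by means of $\Gamma(w+1)=w\Gamma(w)$. In a reduced product, different gamma factors have their poles on different hyperplanes.

Finally, $R_*$ denotes the quotient of the homogeneous parts of top degree of the numerator and the denominator of $R$.

\section{The prior of a rational predictive rule}\label{sec:main}

For a measure $\mu$ on $\cP$, write
\[
g(z)=\int_\cP\theta^z\,\mu(d\theta),\qquad z\in\CC^E,\quad \re z_e\geq0\mbox{ for all }e.
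\]
If $\mu$ is the prior of $\bX$, then $p(\be)=g(T(\be))$.

\begin{thrm}\label{th:main}
Let $\bX$ be Markov exchangeable, with a rational predictive rule. Then:
\begin{description}
\item[$a)$] $\bX$ is recurrent, and is a mixture of Markov chains with a prior $\mu$ concentrated on $\cP$.

\item[$b)$] On $\cT$, the function $g$ is a reduced gamma product (\ref{eq:gamma}), in which $\lambda$ is real, every $\ell_k$ is positive on $K$, $\sum_k\varepsilon_k\ell_k=0$, and $R_*$ has no pole in $K$.

\item[$c)$] The support $M$ of $\mu$ in $\cP$ is a connected smooth submanifold. It has a rational MLE, which is determined by
\begin{equation}\label{eq:horn}
\hth(t)^\gamma=\ee^{\lambda(\gamma)}\prod_k\ell_k(t)^{\varepsilon_k\ell_k(\gamma)},\qquad t\in K,\ \gamma\in\Lambda.
\end{equation}

\item[$d)$] Let $d=\dim M$, and let $J$ be the Jeffreys measure of $M$. Then
\begin{equation}\label{eq:magic}
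\mu(d\theta)=(2\pi)^{-d/2}\rho\big(\tau(\theta)\big)\,J(d\theta),
\qquad
\rho(t)=R_*(t)\prod_k\Big(\sqrt{2\pi}\;\ell_k(t)^{a_k-1/2}\Big)^{\varepsilon_k}.
\end{equation}
\end{description}
\end{thrm}

\noindent{\bf Remark 1}. The proof shows that, for $t\in K\cap\Lambda$ and for the count vector $T$ of any path ending at $e^-$,
\begin{equation}\label{eq:read}
\hth_e(t)=\lim_{n\to\infty}\frac{N_e(T+nt)}{D_e(T+nt)},\qquad
\rho(t)=\lim_{n\to\infty}n^{d/2}\,\frac{g(nt)}{\hth(t)^{nt}} .
\end{equation}
Thus the support $M=\hth(K)$ is read from the leading terms of the rule. Since $\rho$ is continuous and homogeneous, it can be computed by Stirling's formula from any expression of the probabilities of closed paths, reduced or not.

\medskip
\noindent{\bf Remark 2}. For a single state, (\ref{eq:horn}) is the Horn uniformization of \cite{Kap,Huh,DMS}. There, the model and the rationality of its MLE are given. Here both are consequences of the predictive rule.

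\medskip
The proof rests on three lemmas, all under the hypotheses of the theorem.

\begin{lemma}\label{lem:rec}
Assertion $a)$ holds.
\end{lemma}

\pf Let $A$ be the event that every edge is crossed infinitely often. Fix a closed path with count vector $\delta\in K\cap\Lambda$. We first show that $A$ holds almost surely on the event that $\bX$ begins with two copies of this path.

Paths with equal counts have the same probability and the same conditional law for their continuation. So, given that a state $i$ is visited infinitely often, the excursions from $i$ form an infinite exchangeable sequence. By de Finetti's theorem, an edge that occurs in one of them occurs in infinitely many, almost surely. Now some state is visited infinitely often. The first copy of the path visits it, and the second copy crosses every edge. This proves the claim, and shows that $P(A)>0$.

Conditionally on $A$, the process is Markov exchangeable and recurrent, hence a mixture of Markov chains. These chains lie in $\cP$, because they cross every edge. Thus there is a measure $\mu$ on $\cP$, of mass $P(A)$, such that
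\[
P(\bX\mbox{ begins with }\be,\ A)=g(T(\be)).
\]

Let $\be$ be a path with counts $T$ that ends at $e^-$, and set
\[
F(s)=D_e(T+s\delta)\,g(T+1_e+s\delta)-N_e(T+s\delta)\,g(T+s\delta).
\]
This function is holomorphic for $\re s>0$, and it is continuous and polynomially bounded for $\re s\geq0$. Prefixing $n\geq2$ copies of the closed path to $\be$ and using the claim, we find that $F(n)=0$. By Carlson's theorem applied to $F(s+2)$, the function $F$ vanishes identically. At $s=0$ this gives $p(e\mid\be)=g(T+1_e)/g(T)$. Hence $p(\be)=g(T(\be))/g(0)$ for all paths. For two copies of the closed path we know that $p(\be)=g(T(\be))$. Therefore $P(A)=g(0)=1$. \qd

From now on $M$ is the support of $\mu$ in $\cP$, and
\[
H(t)=\max_{\theta\in M}\ \sum_et_e\log\theta_e,\qquad t\in K .
\]

\begin{lemma}\label{lem:horn}
There is a reduced gamma product $\Phi$ such that $g/\Phi$ extends to a $\Lambda$-periodic meromorphic function on $V+\ii V$. In this product $\lambda$ is real, every $\ell_k$ is positive on $K$, and $\sum_k\varepsilon_k\ell_k=0$. Moreover, assertion $c)$ holds, and
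\begin{equation}\label{eq:H}
H(t)=\lambda(t)+\sum_k\varepsilon_k\ell_k(t)\log\ell_k(t),\qquad \nabla H=\Psi\circ\hth .
\end{equation}
\end{lemma}

\pf Let $\gamma\in K\cap\Lambda$. Multiplying (\ref{eq:rule}) along a closed path with counts $\gamma$, we obtain nonzero polynomials $N_\gamma$ and $D_\gamma$ on $V$ such that $D_\gamma(z)g(z+\gamma)=N_\gamma(z)g(z)$ for $z\in K\cap\Lambda$. Since $g$ is holomorphic and bounded on $\cT$, Lemma \ref{lem:carlson} extends the identity to $\cT$. By taking differences, $g(z+\gamma)/g(z)$ is a nonzero rational function $r_\gamma(z)$ for every $\gamma\in\Lambda$. The Ore--Sato theorem gives a reduced product $\Phi$ with the same ratios. Then $\Xi=g/\Phi$ is periodic, and it extends to $V+\ii V$ because the translates of $\cT$ by $\Lambda$ cover this space.

The function $H$ is finite and convex, so it is differentiable on a set $K_0$ of full measure in $K$. If $\theta$ maximizes the likelihood of $t$, then $\Psi(\theta)$ is a subgradient of $H$ at $t$. By Lemma \ref{lem:cycle}, the maximizer $\hth(t)$ is therefore unique for $t\in K_0$. For such $t$, the supremum of $\theta^t$ over $M$ outside any neighborhood of $\hth(t)$ is smaller than the maximum, by compactness. Every neighborhood of $\hth(t)$ has positive $\mu$-measure. Hence the probability measures proportional to $\theta^{st}\mu(d\theta)$ converge weakly to the unit mass at $\hth(t)$, and
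\begin{equation}\label{eq:conc}
\lim_{s\to\infty}\frac{g(b+st)}{g(st)}=\hth(t)^b\neq0\qquad
\mbox{for }t\in K_0,\ b\in\CC^E,\ \re b\geq0 .
\end{equation}

Suppose that some $\ell_k$ changes sign on $K$, so that $\ell_k(K)=\RR$. Then all the hyperplanes $Z_n=\{\ell_k+a_k=n\}$, $n\in\ZZ$, meet $\cT$. They are translates of each other by $\Lambda$, so the order of $\Xi$ along $Z_n$ does not depend on $n$. The order of $\Phi$ along $Z_n$ is $0$ for large positive $n$, and is $-\varepsilon_k\neq0$ for large negative $n$. Thus the order of $g$ takes different values in these two ranges. Both are nonnegative, because $g$ is holomorphic. So $g$ vanishes on $Z_n\cap\cT$ for all $n$ in one of the ranges.

Choose $t\in K_0$ such that $\ell_k(t)$ has the sign of these $n$, and $b\in\cT$ such that $\ell_k(b)=-a_k$. Then $g(b+st)=0$ along the sequence $s=n/\ell_k(t)\to\infty$, which contradicts (\ref{eq:conc}). Hence no $\ell_k$ changes sign and, $K$ being open, all are positive on $K$.

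Now let $\gamma\in K\cap\Lambda$. For almost every $t\in K$, as $s\to\infty$,
\[
r_\gamma(st)\sim\ee^{\lambda(\gamma)}\prod_k\big(s\,\ell_k(t)\big)^{\varepsilon_k\ell_k(\gamma)} .
\]
By (\ref{eq:conc}), the limit is the positive number $\hth(t)^\gamma$. It follows that $\sum_k\varepsilon_k\ell_k=0$ and that $\ee^{\lambda}$ is positive on $\Lambda$. We may thus replace $\lambda$ by its real part. It also follows that (\ref{eq:horn}) holds for almost every $t$. Its logarithm is linear in $\gamma$, and taking $\gamma=t$ gives the formula for $H$ in (\ref{eq:H}) almost everywhere. By continuity, this formula holds on all of $K$. So $H$ is smooth, we can take $K_0=K$, and (\ref{eq:horn}) holds everywhere. By Lemma \ref{lem:cycle}, $\hth$ is rational and regular on $K$.

Finally, $\hth(\tau(\theta))=\theta$ for $\theta\in M$, by the positivity of $\KL$. Thus $\hth\circ\tau$ is a smooth retraction of the connected manifold $\cP$ onto $M$. The image of such a retraction is a connected embedded submanifold (\cite{KMS}, Theorem 1.13). \qd

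\begin{lemma}\label{lem:asym}
Assertion $b)$ holds. The function $\rho$ in (\ref{eq:magic}) is continuous and nonnegative on $K$, and positive almost everywhere. For some real $\sigma$, locally uniformly in $t\in K$,
\begin{equation}\label{eq:asym}
g(st)=s^\sigma\ee^{sH(t)}\big(\rho(t)+o(1)\big),\qquad s\to\infty .
\end{equation}
\end{lemma}

\pf Write $\Phi=R\Phi_0$ and $R=R_1/R_2$, with $R_1$ and $R_2$ coprime polynomials. Choose $z_0\in K\cap\Lambda$ with $\re(\ell_k(z_0)+a_k)>0$ for all $k$. Then $\Phi_0$ is holomorphic and has no zero on $U=z_0+\cT$. By periodicity, $g/\Phi$ takes one nonzero value at all the points of $U\cap\Lambda$ where $R_1R_2\neq0$. We absorb this value into $R$. Then
\[
F=R_1R_2\,(R_2\,g-R_1\Phi_0)
\]
vanishes on $U\cap\Lambda$. Let $T\in U\cap\Lambda$ and $\gamma\in K\cap\Lambda$. As $|s|\to\infty$ with $\re s\geq0$, Stirling's formula gives
\[
\log\Gamma\big(\ell_k(T+s\gamma)+a_k\big)=s\,\ell_k(\gamma)\big(\log s+\log\ell_k(\gamma)-1\big)+O(\log|s|).
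\]
The terms in $s\log s$ cancel in $\Phi_0$, because $\sum_k\varepsilon_k\ell_k=0$. So $\Phi_0(T+s\gamma)$ satisfies (\ref{eq:growth}) with $c=H(\gamma)$. Lemma \ref{lem:carlson} yields $F\equiv0$. Hence $g=\Phi$ on $U$, and therefore on $\cT$.

The polynomial $R_2$ has no zero in $U$. Otherwise, $R_1=R_2g/\Phi_0$ would vanish on a nonempty open piece of an irreducible component of $\{R_2=0\}$, and $R_1$ and $R_2$ would have a common factor. The functions $s^{-\deg R_2}R_2(z_0+sz)$ thus have no zero on $\cT$. They converge locally uniformly to the top homogeneous part of $R_2$, which by Hurwitz's theorem has no zero on $\cT$ either. This completes the proof of $b)$.

It also shows that $s^{-\deg R}R(st)\to R_*(t)$ locally uniformly on $K$, where $\deg R=\deg R_1-\deg R_2$. Stirling's formula now gives (\ref{eq:asym}), with $\sigma=\deg R+\sum_k\varepsilon_k(a_k-1/2)$. The function $\rho$ is continuous and vanishes only where $R_*$ does. Since $g(st)>0$ for all $s>0$, the exponent $\sigma$ is real and $\rho\geq0$. \qd

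\noindent{\sc Proof of Theorem \ref{th:main}.} It remains to prove $d)$. We first show that $\sigma\leq-d/2$.

Fix $t_0\in\tau(M)$. Since $\hth\circ\tau$ is the identity on $M$, the map $\hth$ has rank $d$ at $t_0$. By (\ref{eq:H}) and Lemma \ref{lem:cycle}, so does the positive semidefinite form $\nabla^2H(t_0)$. Hence there are a $d$-dimensional subspace $V_1$, a closed ball $O\subseteq K$ centered at $t_0$, and $c>0$, such that $\nabla^2H(t)(v,v)\geq c|v|^2$ for $t\in O$ and $v\in V_1$.

For $\eta\in M$, consider the nonnegative function $t\mapsto H(t)-\Psi(\eta)(t)$. On each slice of $O$ parallel to $V_1$ it is at least $c|t-t'|^2/2$, where $t'$ is its minimum point on the slice. Integrating over the slices, we get
\[
\int_O\eta^{st}\ee^{-sH(t)}\,dt\leq C s^{-d/2},
\]
with $C$ independent of $\eta$. Integrate with respect to $\mu(d\eta)$. By (\ref{eq:asym}), the left-hand side becomes $s^\sigma(\int_O\rho+o(1))$, and $\int_O\rho>0$. Thus $\sigma\leq-d/2$.

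Now let $\varphi$ be a continuous function on $M$ with compact support. For $\theta\in M$ we have $\theta^{\tau(\theta)}=\ee^{H(\tau(\theta))}$. By Fubini's theorem,
\begin{equation}\label{eq:inv}
\int_M\varphi(\theta)\,g\big(s\tau(\theta)\big)\ee^{-sH(\tau(\theta))}J(d\theta)
=\int_M\Big[\int_M\varphi(\theta)\,\ee^{-s\KL(\theta,\eta)}J(d\theta)\Big]\mu(d\eta).
\end{equation}
The function $\KL(\cdot,\eta)$ vanishes only at $\eta$, where its Hessian is the metric that defines $J$. By Laplace's method, $(s/2\pi)^{d/2}$ times the inner integral tends to $\varphi(\eta)$.

This quantity is also bounded uniformly in $\eta$ and $s$. Indeed, for $\theta$ in the support of $\varphi$, Pinsker's inequality gives $\KL(\theta,\eta)\geq c'|\theta-\eta|^2$ with $c'>0$. Moreover, the part of this support lying in any ball of radius $r$ has $J$-measure at most $C'r^d$.

We apply dominated convergence to the right-hand side of (\ref{eq:inv}), and (\ref{eq:asym}) to the left-hand side. The result is
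\[
(2\pi)^{-d/2}s^{\sigma+d/2}\Big(\int_M\varphi(\theta)\rho(\tau(\theta))\,J(d\theta)+o(1)\Big)\longrightarrow\int_M\varphi\,d\mu .
\]
If $\sigma<-d/2$, this would give $\mu=0$. Hence $\sigma=-d/2$, and (\ref{eq:magic}) follows. The limits (\ref{eq:read}) follow from (\ref{eq:conc}) and (\ref{eq:asym}). \qd

\begin{exa}\label{ex:errw}{\bf Edge reinforced random walks}.
{\em Take a connected simple undirected graph with $n$ vertices, $m$ edges and initial weights $\alpha_e>0$, and let $G$ contain both orientations of each edge. In this example $e=\{i,j\}$ denotes an undirected edge. Put
\[
x_e=t_{ij}+t_{ji},\qquad x_i=\sum_{e\ni i}x_e,\qquad b_i=\frac12\Big(\sum_{e\ni i}\alpha_e+1_{\{i\neq x_0\}}\Big).
\]
Multiplying the predictive probabilities along a closed path with counts $t$ gives
\[
g(t)=\prod_e\frac{\Gamma(\alpha_e+x_e)}{\Gamma(\alpha_e)}\ \prod_i\frac{2^{-x_i/2}\,\Gamma(b_i)}{\Gamma(b_i+x_i/2)},
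\qquad\mbox{and}\qquad \hth_{ij}(t)=\frac{x_{\{i,j\}}}{x_i}.
\]
So $M$ is the set of reversible chains. It is parametrized by the simplex $\sum_ex_e=1$, and $d=m-1$. Let $\Delta(x)$ be the sum, over all spanning trees, of the product of their weights $x_e$, and let $dx$ be Lebesgue measure in $m-1$ of the coordinates. A short computation, given in the Appendix, shows that
\begin{equation}\label{eq:jeff}
J(dx)=\Big(\frac{2^{2-n}\Delta(x)}{\prod_ex_e\prod_ix_i}\Big)^{1/2}dx .
\end{equation}
By Remark 1, formula (\ref{eq:magic}) becomes
\[
\mu(dx)=\frac{2^{1-n+\sum_e\alpha_e}}{\pi^{(n-1)/2}}\ \frac{\prod_i\Gamma(b_i)}{\prod_e\Gamma(\alpha_e)}\
\frac{\prod_ex_e^{\alpha_e-1}}{\prod_ix_i^{b_i}}\ \sqrt{\Delta(x)}\ dx .
\]
This is the Coppersmith--Diaconis formula, with its normalizing constant. The factor $\sqrt\Delta$ comes from $J$. It therefore appears for every rational rule whose prior has the reversible chains as its support.}
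\end{exa}

Assertion $c)$ turns known facts about likelihood equations into statements about all possible priors. Here is an instance for exchangeable sequences.

\begin{cor}
The set of positive distributions of a discrete undirected graphical model is the support of a prior with a rational predictive rule if and only if the graph is decomposable.
\end{cor}

\pf The MLE of such a model is a rational function of the counts only if the graph is decomposable (\cite{GMS}, Theorem 4.4). So necessity follows from Theorem \ref{th:main}. For a decomposable graph, a hyper Dirichlet prior \cite{DL} has the required support. Its predictive probabilities are products of updated clique weights, divided by products of updated separator weights and by the total weight. \qd

\section{Predictive characterization of linear constraints}\label{sec:linear}

A model is {\em linear} if it is the intersection of $\cP$ with an affine subspace. Tied or prescribed transition probabilities, lumpability, symmetry and a prescribed stationary distribution are all constraints of this type.

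A {\em system of nested urns} is a finite tree built as follows. The root $\varnothing$ carries a possibly empty set of urns. Each urn contains at least two colors, which belong to no other urn. Each color in turn carries a possibly empty set of urns, and so on. Let $\xi=(\xi_c)$ assign a positive probability vector to the colors of each urn. The {\em mass} $m_c(\xi)$ of a color $c$ is the product of the $\xi_{c'}$ over the colors $c'$ on the branch from the root to $c$, including $c$. We set $m_\varnothing=1$.

A model $M$ is {\em nested} if there are such a system, constants $\kappa_e>0$, and labels $c(e)$, each a color or the root, such that $M$ is the set of all vectors
\begin{equation}\label{eq:nested}
\theta_e=\kappa_e\,m_{c(e)}(\xi),\qquad e\in E .
\end{equation}
The construction is that of a finite P\'olya tree \cite{MSW}, except that a node may carry several urns. The models with partitioned colors in \cite{FP}, Section 5.1, are nested with two levels.

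\begin{thrm}\label{th:linear}
For a linear model $M$, the following conditions are equivalent:
\begin{description}
\item[$a)$] $M$ is the support of a prior with a rational predictive rule;
\item[$b)$] $M$ has a rational MLE;
\item[$c)$] $M$ is nested.
\end{description}
\end{thrm}

\noindent{\bf Remark 3}. For a single state, the equivalence of $b)$ and $c)$ is close to classical results. Varchenko \cite{Var} showed that the likelihood has one critical point in each bounded region of the associated hyperplane arrangement. Having only one such region corresponds to a series--parallel matroid, by Brylawski's theorem \cite{Bry}. For a Markov chain the data range only over the subspace $V$, and one must exclude that a critical point becomes rational on this subspace. Lemma \ref{lem:unbounded} does so by a maximum principle.

\medskip
We need some notation. Let $W$ be the affine hull of $M$, let $W_0$ be its direction space, and suppose that $d=\dim W\geq1$. Each coordinate $\theta_e$ is an affine function on $W$. Group the nonconstant coordinates into classes $k=1,\dots,q$ of mutually proportional functions. Let $h_k$ be the sum of the coordinates in class $k$, and let $h_k'$ be its linear part.

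Then $M=\{\theta\in W:h_k(\theta)>0\mbox{ for all }k\}$ is a bounded open polytope in $W$, and the hyperplanes $\{h_k=0\}$ are distinct. The map $v\mapsto(h'_k(v))_k$ is injective on $W_0$. Also $\sum_kh'_k=0$, because $\sum_e\theta_e=|S|$ on $W$. We call $k$ a {\em facet} if $\{h_k=0\}$ contains a facet of the closure of $M$. In that case the adjacent region
\[
M_k=\{\theta\in W:\ h_k(\theta)<0,\ \ h_j(\theta)>0\mbox{ for }j\neq k\}
\]
is nonempty. It is unbounded if and only if there is a nonzero $v\in W_0$ with
\begin{equation}\label{eq:recession}
h'_k(v)\leq0\qquad\mbox{and}\qquad h'_j(v)\geq0\quad\mbox{for }j\neq k .
\end{equation}

\begin{lemma}\label{lem:unbounded}
If $M$ has a rational MLE, then $M_k$ is unbounded for every facet $k$.
\end{lemma}

\pf For $\eta\in W$ with nonzero coordinates, consider the likelihood equations
\begin{equation}\label{eq:score}
\sum_et_e\,v_e/\eta_e=0\qquad\mbox{for all }v\in W_0 .
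\end{equation}
Call $\eta$ {\em regular} if they impose $d$ independent linear conditions on $t\in V$. We claim that every point of $M\cup M_k$ is regular.

If $\eta$ is not regular, there are a nonzero $v\in W_0$ and a nonconstant $\phi:S\to\RR$ such that $v_e/\eta_e=\phi(e^+)-\phi(e^-)$ for all $e$. By strong connectivity, some state $i$ that maximizes $\phi$ has an edge to a state that does not. On the edges leaving $i$, the ratios $v_e/\eta_e$ are nonpositive and not all zero, while the $v_e$ sum to zero. So one of these edges has $v_e>0$, and hence $\eta_e<0$. This is impossible for $\eta\in M$. For $\eta\in M_k$, the edge must be in class $k$, so that $h'_k(v)>0$. The same argument at a minimum of $\phi$ gives $h'_k(v)<0$. This contradiction proves the claim.

For regular $\eta$, let $\Pi_\eta$ be the orthogonal projection of $V$ onto the solutions $t$ of (\ref{eq:score}). It is a rational function of $\eta$, with no pole at regular points. Write $\hth=N/D$, where $N$ is a vector of polynomials and $D$ is a nonzero polynomial on $V$. Consider the rational map
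\[
F(\eta,y)=D(\Pi_\eta y)\,\eta-N(\Pi_\eta y),\qquad(\eta,y)\in W\times V.
\]
If $\eta\in M$ and $\Pi_\eta y\in K$, then $\eta$ is a critical point of a concave log-likelihood on $M$. So $\eta=\hth(\Pi_\eta y)$, and $F(\eta,y)=0$. Such pairs form an open set, which is nonempty because it contains $(\eta,\tau(\eta))$ for $\eta\in M$. Hence $F(\eta,y)=0$ for all regular $\eta$ and all $y$.

Suppose that $M_k$ is bounded, and choose $t\in K$ with $D(t)\neq0$. The function $\sum_et_e\log|\eta_e|$ tends to $-\infty$ at the boundary of $M_k$, so it has a critical point $\eta\in M_k$. Then $\Pi_\eta t=t$, and $F(\eta,t)=0$ gives $\eta=\hth(t)\in M$. This is absurd. \qd

\begin{lemma}\label{lem:leaf}
Suppose that $M_k$ is unbounded for every facet $k$. Then there is a set $C$ of at least two facets with the following property. For all real numbers $(y_k)_{k\in C}$ with sum zero, there is $v\in W_0$ such that $h'_k(v)=y_k$ for $k\in C$ and $h'_j(v)=0$ for $j\notin C$.
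\end{lemma}

\pf For each facet $k$, choose $v_k\neq0$ satisfying (\ref{eq:recession}), and put $Q_{kj}=h'_j(v_k)$. Each row of $Q$ is nonzero, has sum zero, and is nonnegative off the diagonal. So $Q_{kk}<0$, and $Q$ gives the jump rates of a continuous-time Markov chain on $\{1,\dots,q\}$ in which the non-facets are absorbing.

Suppose that a non-facet can be reached from every facet. Then the restriction of $Q$ to the facets is invertible. Some linear combination $v$ of the $v_k$ therefore satisfies $h'_j(v)=1$ for every facet $j$. Since the facet inequalities define $M$, this contradicts the boundedness of $M$.

Hence the chain has a closed communicating class $C$ made of facets. It has at least two elements, because $Q_{kk}<0$. The rows of $Q$ indexed by $C$ vanish outside $C$. They form an irreducible generator, so they span all the vectors on $C$ with sum zero. \qd

\noindent{\sc Proof of Theorem \ref{th:linear}.} Theorem \ref{th:main} shows that $a)$ implies $b)$.

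Assume $c)$, and give the urns independent Dirichlet distributions with parameters $\alpha_c>0$. The image of this law under (\ref{eq:nested}) has support $M$. The likelihood $\theta^T$ is proportional to $\prod_c\xi_c^{n_c}$, where $n_c$ counts the crossings of edges labeled by $c$ or by a descendant of $c$. Thus the urns remain independent and Dirichlet under the posterior, and
\begin{equation}\label{eq:nestedrule}
p(e\mid\be)=\kappa_e\prod_{c}\frac{\alpha_c+n_c}{\sum_{c'\in u(c)}(\alpha_{c'}+n_{c'})}.
\end{equation}
Here the product runs over the branch leading to $c(e)$, and $u(c)$ is the urn containing $c$. This rule is rational, so $a)$ holds.

We prove that $b)$ implies $c)$ by induction on $d$. For $d=0$, no urn is needed. Let $d\geq1$, and take $C$ from Lemmas \ref{lem:unbounded} and \ref{lem:leaf}. Let $M'$ be the linear model obtained from $M$ by requiring the $h_k$, $k\in C$, to be equal. By Lemma \ref{lem:leaf}, the points $\theta\in M$ correspond bijectively to the pairs $(\theta',\xi)$, with $\theta'\in M'$ and $\xi$ a positive probability vector on $C$, through
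\begin{equation}\label{eq:split}
\theta_e=|C|\,\xi_k\,\theta'_e\quad\mbox{if $e$ is in a class }k\in C,\qquad\theta_e=\theta'_e\quad\mbox{otherwise.}
\end{equation}
The map $\theta\mapsto\theta'$ replaces the $h_k$, $k\in C$, by their average, so it is affine. The likelihood $\theta^t$ is $(\theta')^t$ times a function of $\xi$. Hence the MLE of $M'$ is an affine image of the MLE of $M$, and it is rational. Since $\dim M'=d-|C|+1<d$, the model $M'$ is nested.

On $M'$, the coordinates $\theta'_e$ of all the edges in the classes of $C$ are mutually proportional. After adjusting the constants $\kappa_e$, we may thus give all these edges the same label $c_0$. Attach to $c_0$ a new urn with set of colors $C$, and give the label $k$ to the edges of class $k\in C$. By (\ref{eq:split}), this represents $M$ in the form (\ref{eq:nested}). \qd

Thus, whenever a linear constraint can be expressed by some rational rule, it can be expressed by the urn rule (\ref{eq:nestedrule}).

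A prescribed stationary distribution is a constraint that arises in molecular dynamics, where the posterior is sampled by Monte Carlo methods \cite{TWPN}. One might hope for a reinforced walk adapted to it, as the edge reinforced random walk is adapted to reversibility. No rational rule can serve this purpose.

\begin{cor}\label{cor:stat}
Let $G$ be the complete graph with loops on at least three states, and let $\nu$ be a positive probability vector. Let $M$ be the set of chains in $\cP$ with stationary distribution $\nu$, or the set of those that are reversible with respect to $\nu$. Then no prior on $M$ whose support has an interior point in $M$ has a rational predictive rule. In particular, this applies to doubly stochastic matrices and to symmetric matrices.
\end{cor}

\pf By Theorem \ref{th:main}, the support of such a prior would be a closed submanifold of $M$ of full dimension, hence all of $M$. By Lemma \ref{lem:unbounded}, it suffices to find a facet for which (\ref{eq:recession}) forces $v=0$. We use the coordinates $\nu_i\theta_{ij}$.

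In the first case, $W_0$ consists of the matrices with zero row and column sums. With three or more states, no two entries are proportional on $W_0$, so each class is a single entry. Take any facet $(i,j)$. Under (\ref{eq:recession}), the rows of $v$ other than $i$ are nonnegative, and hence vanish. Row $i$ then vanishes by the column sums.

In the second case, $W_0$ consists of the symmetric matrices with zero row sums. The classes are the pairs of symmetric entries and the single diagonal entries. The off-diagonal inequalities alone define an unbounded set, so some diagonal entry $(i,i)$ is a facet. Again the rows other than $i$ vanish, and then so does row $i$. \qd

For nonlinear models, $b)$ no longer implies $a)$. Consider exchangeable sequences on four symbols and the curve
\begin{equation}\label{eq:curve}
\theta(v)=\Big(\frac{6v(1-v)}{(1+v)(2-v)},\ \frac{4(1-v)^3}{(1+v)(2-v)^2},\ \frac{4v^3}{(1+v)^2(2-v)},\ \frac{3v^2(1-v)^2}{(1+v)^2(2-v)^2}\Big),
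\end{equation}
for $0<v<1$. By \cite{DMS}, Example 4, it has a rational MLE, given by $\hat v=x/(x+y)$ with $x=t_1+3t_3+2t_4$ and $y=t_1+3t_2+2t_4$.

\begin{prop}\label{prop:curve}
The curve (\ref{eq:curve}) is not the support of any prior with a rational predictive rule.
\end{prop}

The proof, given in the Appendix, compares the poles and zeros of the two expressions of $g$ provided by Theorem \ref{th:main}. A classification of the nonlinear models that admit a rational predictive rule is left open.

\section{Colored edge reinforced random walks}\label{sec:colored}

We now consider the walks of \cite{FP}. Each edge $e$ has a color $c(e)$ and a weight $\beta_e>0$, and each color $c$ has a weight $\alpha_c>0$. Let $C(i)$ be the set of colors of the edges leaving $i$. For $z\in\RR^E$, let $z_c$, $z_i$ and $z_{i,c}$ be the sums of $z_e$ over the edges of color $c$, the edges leaving $i$, and the edges of color $c$ leaving $i$, respectively. For $B\subseteq S$, put $z_B=\sum_{i\in B}z_i$. Put also
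\[
w_i(z)=\sum_{c\in C(i)}z_c,\qquad\alpha_{C(i)}=\sum_{c\in C(i)}\alpha_c .
\]
The predictive probability of an edge $e$ of color $c$ leaving $i$ is
\begin{equation}\label{eq:colored}
p(e\mid\be)=\frac{\alpha_c+T_c}{\alpha_{C(i)}+w_i(T)}\ \frac{\beta_e+T_e}{\beta_{i,c}+T_{i,c}} .
\end{equation}
Partition $S$ into {\em blocks}, by placing $i$ and $j$ in the same block when $w_i$ and $w_j$ are proportional on $V$.

\begin{prop}\label{prop:colored}
Suppose that the walk (\ref{eq:colored}) is Markov exchangeable. Then there are constants $k_i>0$, $o_i$ and $b_B$ such that, for every block $B$, every $i\in B$, every $t\in V$ and the count vector $T$ of every path ending at $i$,
\begin{equation}\label{eq:blocks}
w_i(t)=k_it_B,\qquad\alpha_{C(i)}+w_i(T)=k_i(o_i+T_B),\qquad\sum_{j\in B}o_jt_j=b_Bt_B .
\end{equation}
The walk is recurrent. Its prior has support $M=\hth(K)$, where $\hth_e(t)=t_ct_e/(k_it_Bt_{i,c})$ for an edge $e$ of color $c$ leaving $i\in B$, and
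\begin{equation}\label{eq:coloredprior}
\mu(d\theta)\ \propto\ \frac{\prod_ct_c^{\alpha_c-1/2}}{\prod_Bt_B^{b_B-1/2}}\
\frac{\prod_et_e^{\beta_e-1/2}}{\prod_{i}\prod_{c\in C(i)}t_{i,c}^{\beta_{i,c}-1/2}}\ J(d\theta),\qquad t=\tau(\theta).
\end{equation}
\end{prop}

\pf Theorem \ref{th:main} applies, and (\ref{eq:read}) gives $\hth_e(t)=t_ct_e/(w_i(t)t_{i,c})$. The function $y\mapsto\sum_et_e\log\hth_e(y)$ is maximal on $K$ at $y=t$. Differentiating in a direction $v\in K$, we get
\[
\sum_Bt_B\,\frac{w_B(v)}{w_B(t)}=\sum_ev_e ,
\]
where $w_B$ is any one of the $w_i$ with $i\in B$. As a function of $t$, the right-hand side has no pole. The hyperplanes $\{w_B=0\}$ of $V$ are distinct, and $w_B(v)>0$. So $t_B$ is proportional to $w_B(t)$, which is the first identity in (\ref{eq:blocks}). The second identity defines $o_i$. The definition is consistent, because the count vectors of two paths ending at $i$ differ by a circulation.

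Let $\gamma\in K\cap\Lambda$, and let $t\in K$ satisfy $\rho(t)>0$. Expanding the gamma product gives
\[
\log\frac{g(st+\gamma)}{g(st)}=\partial_\gamma H(t)+\frac1s\Big(\frac12\partial_\gamma^2H(t)+\partial_\gamma\log\rho(t)\Big)+O(s^{-2}).
\]
The same ratio is the product of (\ref{eq:colored}) along a closed path with counts $\gamma$, started from $T=st$. In this product, the first denominator at the $(n+1)$th departure from $B$ is $k_i(st_B+n+o_i)$, where $i$ is the current state. Expand the product, and compare the terms of order $1/s$ that are linear in $\gamma$. This yields the identity of differential forms
\[
d\log\rho=\sum_c\big(\alpha_c-\tfrac12\big)\frac{dt_c}{t_c}
+\sum_e\big(\beta_e-\tfrac12\big)\frac{dt_e}{t_e}
-\sum_{i,c}\big(\beta_{i,c}-\tfrac12\big)\frac{dt_{i,c}}{t_{i,c}}
-\sum_B\frac{du_B-\frac12dt_B}{t_B},
\]
where $u_B=\sum_{j\in B}o_jt_j$. Taking the exterior derivative, we find $\sum_Bdt_B\wedge du_B/t_B^2=0$. The terms have distinct poles, so each of them vanishes. Hence $u_B$ is proportional to $t_B$ on $V$, which is the third identity in (\ref{eq:blocks}). Integrating $d\log\rho$ and using (\ref{eq:magic}), we obtain (\ref{eq:coloredprior}). \qd

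The colors are {\em partitioned} if any two of the sets $C(i)$ are equal or disjoint. Fortini and Petrone \cite{FP} showed that this condition is sufficient for Markov exchangeability. When all transitions are possible, it is also necessary.

\begin{cor}
On the complete graph with loops, the walk (\ref{eq:colored}) is Markov exchangeable if and only if its colors are partitioned.
\end{cor}

\pf Suppose that the walk is Markov exchangeable, and let $i\in B$. By (\ref{eq:blocks}), the form $w_i(t)-k_it_B$ vanishes on $V$. So there is $\phi:S\to\RR$ such that
\[
1_{\{c(j,l)\in C(i)\}}=k_i1_{\{j\in B\}}+\phi(l)-\phi(j)\qquad\mbox{for all }j,l\in S .
\]
For $j=i$ the left-hand side equals one for every $l$, so $\phi$ is constant. It follows that $C(j)\subseteq C(i)$ for $j\in B$, and that $C(j)\cap C(i)=\emptyset$ for $j\notin B$. Since $i$ is arbitrary, the colors are partitioned. \qd

\appendix
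\section{Complements and proofs}

\subsection{Complements for Section \ref{sec:prelim}}

\noindent{\sc Proof of Lemma \ref{lem:cycle}.} For each state $i$, let $T^{(i)}$ be the count vector of a fixed path ending at $i$, with $T^{(x_0)}=0$. Put
\[
\gamma_e=T^{(e^-)}+1_e-T^{(e^+)}\in\Lambda,\qquad u_i=\theta^{T^{(i)}}>0 .
\]
Then $\theta_e=\theta^{\gamma_e}u_{e^+}/u_{e^-}$. Since the rows of $\theta$ sum to one,
\[
u_{x_0}=1,\qquad u_i=\sum_{e^-=i}\theta^{\gamma_e}u_{e^+}\quad\mbox{for }i\neq x_0 .
\]
The matrix of this linear system is diagonally conjugate to $I-\Theta_0$, where $\Theta_0$ is the transition matrix restricted to $S\setminus\{x_0\}$. It is invertible, because the chain is irreducible. Cramer's rule expresses $u$, and hence $\theta$, as a rational function of the $\theta^{\gamma_e}$ with nonvanishing denominators. In particular, $\Psi$ has a smooth left inverse on a neighborhood of its image. \qd

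\subsection{Complements for Section \ref{sec:main}}

\noindent{\sc Proof of (\ref{eq:jeff}).} The stationary flow is $\tau_{ij}=x_{\{i,j\}}/2$, so the Fisher metric is
\[
\sum_e\frac{dx_e^2}{x_e}-\frac12\sum_i\frac{dx_i^2}{x_i}.
\]
Its matrix is $F=X^{-1}-\frac12Z^\top Y^{-1}Z$, where $X=\mathrm{diag}(x_e)$, $Y=\mathrm{diag}(x_i)$, and $Z$ is the unsigned incidence matrix. We have $Fx=0$ and $ZXZ^\top=Y(I+\Theta)$, where $\Theta$ is the transition matrix. Therefore $X^{1/2}FX^{1/2}$ and $(I-\Theta)/2$ have the same eigenvalues, apart from eigenvalues equal to one.

Zero is a simple eigenvalue. By the matrix-tree theorem and $\sum_ix_i=2$, the product of the other eigenvalues is $\omega=2^{2-n}\Delta(x)/\prod_ix_i$. As $(\sqrt{x_e})_e$ is a unit null vector of $X^{1/2}FX^{1/2}$, the adjugate of $F$ is $\omega\,xx^\top/\prod_ex_e$. The determinant of $F$ restricted to $\sum_edx_e=0$, in $m-1$ of the coordinates, is the sum of the entries of the adjugate. This sum is $\omega/\prod_ex_e$. \qd

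\subsection{Complements for Section \ref{sec:linear}}

\noindent{\sc Proof of Proposition \ref{prop:curve}.} Here $V=\RR^4$ and $\Lambda=\ZZ^4$. The four forms $x$, $y$, $m_1=(2x+y)/3$ and $m_2=(x+2y)/3$ are positive on $K$ and map $\Lambda$ onto $\ZZ$. With $c=(6,4,4,3)$, and with these forms evaluated at $z$,
\[
\theta(v)^z=c^z\,v^x(1-v)^y(1+v)^{-m_1}(2-v)^{-m_2}.
\]
Suppose that the curve is the support of a prior with a rational predictive rule. By (\ref{eq:magic}), the density of $v$ is a rational function without poles in $(0,1)$, times powers of rational functions that are positive on $(0,1)$. So it has the form $v^{\alpha-1}(1-v)^{\alpha'-1}\psi(v)$, with $\psi$ analytic near $[0,1]$. Thus
\begin{equation}\label{eq:euler}
g(z)=c^z\int_0^1v^{x+\alpha-1}(1-v)^{y+\alpha'-1}(1+v)^{-m_1}(2-v)^{-m_2}\psi(v)\,dv .
\end{equation}
Taylor expansion at the endpoints continues this integral meromorphically to $\CC^4$. Its poles are at most simple, and they lie on the hyperplanes where $x+\alpha$ or $y+\alpha'$ is a nonpositive integer.

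Now write $g$ as a reduced gamma product. A factor with $\varepsilon_k>0$ produces poles of order $\varepsilon_k$ on infinitely many hyperplanes. Hence the only such factors are $\Gamma(x+\alpha)$ and $\Gamma(y+\alpha')$, up to integer shifts, each with exponent one. Compare (\ref{eq:horn}) with the known MLE. By unique factorization, the exponents attached to a form sum to $1$ for $x$ and $y$, to $-1$ for $m_1$ and $m_2$, and to $0$ for any other form. Therefore
\begin{equation}\label{eq:four}
g(z)=R(z)\,\ee^{\lambda(z)}\,\frac{\Gamma(x+\alpha)\,\Gamma(y+\alpha')}{\Gamma(m_1+\beta_1)\,\Gamma(m_2+\beta_2)}
\end{equation}
for some $\beta_1,\beta_2\in\CC$.

Choose an integer $n\geq0$ such that $R$ restricts to a nonzero rational function on the hyperplane $x+\alpha=-n$, and consider the residue of $g$ along this hyperplane. By (\ref{eq:euler}), it is $c^z$ times the coefficient of $v^n$ in
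\[
(1-v)^{y+\alpha'-1}(1+v)^{-m_1}(2-v)^{-m_2}\psi(v).
\]
So it is an exponential times a polynomial.

By (\ref{eq:four}), on the other hand, the residue is not identically zero, and it contains the factor $1/\Gamma(2y/3+\beta)$ for a constant $\beta$. The zeros of this factor form a progression in $y$ with step $3/2$. Infinitely many of them are not poles of $\Gamma(y+\alpha')$. The residue thus vanishes on infinitely many parallel hyperplanes, which is impossible for an exponential times a nonzero polynomial. \qd

\end{document}
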